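# On quadratic limit experiments in the i.i.d. case: mixed normality, resonant rates and nilpotent groups

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper starts from the last paragraph of Le Cam (1986a). Theorem 4 of that report approximates posterior distributions by Gaussian ones when the log likelihood is locally quadratic. The quadratic term is allowed to be random, so as to include locally asymptotically mixed normal (LAMN) families. Le Cam obtains such limits from triangular arrays. He conjectures that they also arise when one fixed family is sampled $n$ times, but has no natural example.

Such examples exist, and one is given in Section 3. The harder question is what else can occur. By a theorem of Davies (1985), a locally asymptotically quadratic (LAQ) family is LAMN at almost every parameter value; see also Jeganathan (1995) and Le Cam and Yang (2000). One might therefore hope to add to Le Cam's theorem that, for i.i.d. observations, the limit is almost everywhere mixed normal. However, the versions of Davies' theorem known to us use a norming that is independent of $\theta$, or that changes negligibly across a local neighborhood. Le Cam's theorem has no such restriction.

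We show that the addition is false, and we find what replaces it. Throughout, LAQ includes contiguity, convergence in distribution along the full sequence, and a positive definite limiting information. The norming matrices are nonrandom Borel functions of $\theta$, otherwise arbitrary. For a fixed dominated i.i.d. family with parameter in $\mathbb R^k$, the results are these.

1) At each LAQ point the singular values of the norming matrices are $n^{-b_i+o(1)}$, with exponents $b_i\ge 1/2$.

2) At almost every LAQ point the limit is a mixed normal shift experiment on a *nilpotent group* acting by affine maps. Every simply connected Lie group with a positively graded Lie algebra occurs. LAMN is the case where the group acts by translations.

3) LAMN holds at almost every LAQ point where there is no *resonance*, that is, no relation $b_i+b_j=b_l$ with $b_i,b_j>1/2$.

4) For every resonant list of exponents there is an analytic family that is LAQ everywhere with those exponents and LAMN nowhere. Its posterior distributions for the Lebesgue prior are exactly Gaussian.

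Section 2 fixes the notation and Section 3 contains two examples. Section 4 treats a single point and identifies the mixing distributions that are possible in Le Cam's question. Section 5 proves the almost everywhere statement, and Section 6 shows that it cannot be improved.

Several ideas are borrowed. The scaling property of limits of product experiments is due to Strasser (1985), and Section 4 adapts to it the theory of operator stable laws (Sharpe, 1969; Meerschaert and Scheffler, 2001). For almost everywhere translation invariance of limit experiments, see Le Cam (1986b). Our homogeneity argument is modeled on those of Preiss (1987) for tangent measures and Le Donne (2011) for tangents of metric spaces, where nilpotent groups also appear. The additional difficulty here is that the neighborhoods are ellipsoids of arbitrary shape and orientation, for which no density theorem is available in advance. The algebraic objects that appear are the left-symmetric algebras surveyed by Burde (2006).

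## 2. Notation and formulation of the problem

Let $\Theta$ be open in $\mathbb R^k$. Let $\{p_\theta:\theta\in\Theta\}$ be a family, independent of $n$, with jointly measurable densities for a $\sigma$-finite measure. Write $P_{\theta,n}$ for the $n$-fold product. A prime denotes transposition.

A *quadratic experiment* is given by the distribution $Q_0$ of a pair $(S,\Gamma)$, where $S\in\mathbb R^k$ and $\Gamma$ is symmetric and almost surely positive definite, such that
$$\ell_t=\exp\{t'S-\tfrac12t'\Gamma t\}$$
has expectation one for every $t\in\mathbb R^k$. Put $dQ_t=\ell_t\,dQ_0$. The experiment is *mixed normal* if, under $Q_0$ and given $\Gamma$, the vector $S$ is $N(0,\Gamma)$.

We call the family LAQ at $\theta$ if the following conditions hold.

(Q1) There are nonrandom invertible matrices $\delta_n=\delta_n(\theta)\to0$ and statistics $(S_n,\Gamma_n)$ such that, for every bounded sequence $t_n$,
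$$\log\frac{dP_{\theta+\delta_nt_n,n}}{dP_{\theta,n}}-t_n'S_n+\tfrac12t_n'\Gamma_nt_n\to0$$
in $P_{\theta,n}$ probability.

(Q2) Under $P_{\theta,n}$, the pair $(S_n,\Gamma_n)$ converges in distribution to a pair that defines a quadratic experiment.

The family is LAMN at $\theta$ if this limit is mixed normal, and LAN if $\Gamma$ is nonrandom. The problem is to describe the limits that can occur when a Lebesgue null set of points $\theta$ is disregarded.

We shall work with Hellinger transforms. If $\alpha$ is a probability measure with masses $\alpha_i>0$ at finitely many points $t_i$, let
$$\Phi(\alpha)=E_0\prod_i\ell_{t_i}^{\alpha_i}.$$
Similarly, let $\Phi_n(\alpha)=\int\prod_i(dP_{\theta_i,n})^{\alpha_i}$ for measures $\alpha$ on $\Theta$, so that $\Phi_n=\Phi_1^n$. Maps act on $\alpha$ by moving its atoms. Five elementary facts will be used.

(F1) The function $\Phi$ is continuous in the $t_i$ and $\alpha_i$, because $\prod\ell_{t_i}^{\alpha_i}\le\sum\alpha_i\ell_{t_i}$ and $t\mapsto\ell_t$ is continuous in $L_1$. It gives the Laplace transform of each vector $(\log\ell_{t_1},\dots,\log\ell_{t_m})$ on an open set. It therefore determines the distribution of $(S,\Gamma)$.

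(F2) Call an invertible affine map $g(u)=x+Mu$ a *symmetry* if $\Phi\circ g=\Phi$. The experiment $\{Q_{g(u)}\}$ is quadratic, with pair $(M'(S-\Gamma x),M'\Gamma M)$. Put $T=\Gamma^{-1}S$. By (F1), if $g$ is a symmetry then
$$\mathcal L\big(g^{-1}T,\,M'\Gamma M\mid Q_{g(u)}\big)=\mathcal L\big(T,\Gamma\mid Q_u\big).\tag{1}$$

(F3) The experiment is mixed normal if and only if all translations are symmetries. Indeed, in the mixed normal case
$$\Phi(\alpha)=E\exp\{-\tfrac12\operatorname{tr}(\Gamma\operatorname{Cov}\alpha)\}.\tag{2}$$
Conversely, if translations are symmetries, $\Gamma$ has the same distribution under every $Q_t$. Then $E_0[\ell_t\mid\Gamma]=1$, which identifies the conditional distribution of $S$.

(F4) Under (Q1) and (Q2), if $\alpha^{(n)}$ has masses $\alpha_i$ at points $t_{i,n}\to t_i$, then
$$\Phi_n(\theta+\delta_n\alpha^{(n)})\to\Phi(\alpha).$$
Indeed, the likelihood ratios have expectation at most one and converge in distribution to variables of expectation one. They are therefore uniformly integrable, and the singular parts tend to zero.

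In particular, let $K_n^2$ and $K^2$ be minus the logarithms of the affinities in $\{P_{\theta,n}\}$ and $\{Q_t\}$. Then
$$K_n^2(\theta+\delta_ns,\theta+\delta_nt)\to K^2(s,t)\quad\text{uniformly on bounded sets.}\tag{3}$$
The function $K$ is finite and continuous. It is positive for $s\ne t$, since $\ell_s=\ell_t$ almost surely would imply $\ell_{(s+t)/2}>\ell_s$ almost surely.

(F5) A set of matrices $A$ is bounded if the distributions of $A'\Gamma A$ are tight. This follows from $\|A'\Gamma A\|\ge\lambda_{\min}(\Gamma)\|A\|^2$.

## 3. Two examples

**Example 1.** Observe $(X,Y)$ with $Y=\theta+XZ$, where $X$ and $Z$ are independent standard normal variables. This is a regression with a random slope and an unknown intercept. With $\delta_n=1/n$ the log likelihood is exactly quadratic and $\Gamma_n=n^{-2}\sum X_i^{-2}$. Given the $X_i$, the variable $S_n$ is $N(0,\Gamma_n)$. Since $X^{-2}$ is strictly stable of index $1/2$, $\Gamma_n$ is distributed as $X^{-2}$ for every $n$. The family is thus LAMN, and not LAN, at every point.

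This confirms Le Cam's conjecture. The mechanism is familiar from regression with infinite variance; see Davis and Wu (1997). The next example behaves differently.

**Example 2.** Let $U$ be uniform on $(0,1)$ and let $Z_1,Z_2$ be standard normal, all three independent. Observe $(U,X,Y)$, where
$$X=\theta_1+UZ_1,\qquad Y=\theta_2+\theta_1X+U^2Z_2 .$$
The log likelihood is again exactly quadratic. Take
$$\delta_n(\theta)t=\big(t_1/n,\;t_2/n^2-\theta_1t_1/n\big).$$
Conditions (Q1) and (Q2) hold at every $\theta$, as a special case of Theorem 4 below. With $\xi_i=n(X_i-\theta_1)$,
$$t'\Gamma_nt=\sum_i\big\{t_1^2(nU_i)^{-2}+(t_2+t_1\xi_i)^2(nU_i)^{-4}\big\},
\qquad
\frac{\Gamma_{n,12}}{\Gamma_{n,22}}=\frac{\sum U_i^{-4}\xi_i}{\sum U_i^{-4}} .$$
At the local parameter $t$ one has $\xi_i=t_1+nU_iZ_{1,i}$. The distribution of the last ratio is therefore translated by $t_1$, and this persists in the limit. So the distribution of $\Gamma$ depends on $t$, and the limit is mixed normal at no point of the plane.

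As in the adaptive designs of Lai and Robbins (1979), the informative design points cluster around a value that depends on $\theta$. We shall see that the essential feature is that one rate, $n^2$, is the square of the other.

## 4. The restrictions at a single point

Call a quadratic experiment *stable* if there is a real matrix $B$ such that
$$\Phi\circ c^B=\Phi^c\quad\text{for all }c>0,\tag{4}$$
where $c^B=\exp(B\log c)$. The real parts $b_1\le\dots\le b_k$ of the eigenvalues of $B$ are the *exponents*. Write $\mathbb R^k=\bigoplus_bV_b$, where $V_b$ is the real invariant subspace belonging to the eigenvalues of real part $b$. On $V_b$, the map $c^B$ multiplies lengths by $c^b$, up to powers of $1+|\log c|$. Let $G_0$ be the group of linear symmetries.

**Lemma 1.** *In a stable experiment:*

*a) All exponents are at least $1/2$.*

*b) The space $V_{1/2}$ is the set of $v$ for which $\Gamma v$ is nonrandom. For such $v$, the matrix $\Gamma$ has the same distribution under $Q_v$ as under $Q_0$.*

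*c) The group $G_0$ is compact and preserves each $V_b$. The spaces $V_b$ do not depend on the choice of $B$.*

**Proof.** Hellinger transforms multiply under direct products. By (4) and (F1), the distributions of $(c^{B'}S,\,c^{B'}\Gamma c^B)$ form a convolution semigroup, continuous in $c>0$. Thus $(S,\Gamma)$ is infinitely divisible, and for each $v$ the variable $v'c^{B'}\Gamma c^Bv$ is distributed as a subordinator at time $c$.

A subordinator has no Gaussian component. Its value at time $c$, divided by $c$, is at least its drift and tends to the drift in probability as $c\to0$ (Sato, 1999). By polarization there is a nonrandom symmetric $\Gamma_0$ such that $\Gamma-\Gamma_0$ is almost surely positive semidefinite and
$$C_c'\,\Gamma\,C_c\to\Gamma_0\quad\text{in probability as }c\to0,\qquad C_c=c^{B-I/2}.$$
By (F5), $C_c$ stays bounded as $c\to0$. This proves (a).

Boundedness also shows that $B$ is semisimple on $V_{1/2}$, so that $C_c$ is there an almost periodic function of $\log c$. Hence, along some sequence $c\to0$, $C_c$ tends to the projection $\Pi$ on $V_{1/2}$ along the other $V_b$. It follows that $\Pi'\Gamma\Pi=\Gamma_0$. For $v\in V_{1/2}$ we get $v'(\Gamma-\Gamma_0)v=0$, hence $\Gamma v=\Gamma_0v$.

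Conversely, if $\Gamma v$ is nonrandom, its subordinator is a pure drift, so $(\Gamma-\Gamma_0)v=0$. Then $w=v-\Pi v$ is annihilated by both $\Gamma-\Gamma_0$ and $\Gamma_0$. Therefore $w=0$.

For $v\in V_{1/2}$, the identities $E_0\ell_{sv}=1$ show that $v'S$ is Gaussian. In the infinitely divisible pair $(v'S,\Gamma)$, the first member has no jumps and the second has no Gaussian component. By the Lévy–Khintchine formula they are independent. Since $\ell_v$ is a function of $v'S$, this completes (b).

The closed group $G_0$ is bounded, by (1) and (F5), hence compact. If $A\in G_0$, then $c^BAc^{-B}\in G_0$ for all $c$. A nonzero block of $A$ from $V_a$ to $V_b$, with $a\ne b$, would make these matrices unbounded. Finally, if $\tilde B$ also satisfies (4), then $c^{\tilde B}c^{-B}\in G_0$. So $c^{\tilde B}v$ and $c^Bv$ have the same rates of growth at $0$ and at $\infty$, and these rates characterize $V_b$. ∎

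The next observation compares two normings.

**Lemma 2.** *Let $d$ be a function of pairs of points, and let $\delta,\tilde\delta$ be invertible matrices. Suppose that $d(x,x+\delta u)>\epsilon$ whenever $|u|=1$, and that $d(x,x+\tilde\delta u)\le\epsilon$ whenever $|u|\le\eta$. Then $\|\delta^{-1}\tilde\delta\|\le1/\eta$.*

**Proof.** Otherwise some $u$ with $|u|\le\eta$ has $|\delta^{-1}\tilde\delta u|=1$, and both inequalities apply to the point $x+\tilde\delta u$. ∎

**Theorem 1.** *Let the i.i.d. family satisfy (Q1) and (Q2) at $\theta$. The limit experiment is stable, and up to a linear change of $t$ it does not depend on the norming. The singular values of $\delta_n$ are $n^{-b_i+o(1)}$, $i=1,\dots,k$. The family is LAN at $\theta$ if and only if all $b_i$ equal $1/2$.*

**Proof.** We have $K_n^2=(n/m)K_m^2$. By (3) and Lemma 2, the matrices $\delta_m^{-1}\delta_n$ and their inverses remain bounded when $m,n\to\infty$ with $m/n$ bounded away from $0$ and $\infty$. The same argument applies to $\tilde\delta_n^{-1}\delta_n$ for a second norming $\tilde\delta_n$. By (F4), a cluster point of this last sequence carries one limit experiment to the other.

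Take $m=\lfloor cn\rfloor$. Since $\Phi_m=\Phi_n^{m/n}$, every cluster point $A$ of $\delta_m^{-1}\delta_n$ satisfies $\Phi\circ A=\Phi^c$. The pairs $(A,c)$ with this property form a closed subgroup of $GL_k\times(0,\infty)$ which projects onto the second factor. This Lie group has countably many components, so its Lie algebra contains an element $(B,1)$. That is (4). The assertion about LAN now follows from Lemma 1(b).

For the rates, fix $p\le k$ and put $\beta=b_1+\dots+b_p$. Let matrices act on $W=\bigwedge^p\mathbb R^k$. The Euclidean norm of $\delta_n$ on $W$ is the product of its $p$ largest singular values. The grading of $\mathbb R^k$ gives $W=W_1\oplus W_2$, where $W_1$ has weight $\beta$ and $W_2$ collects the larger weights. Both summands are invariant under $G_0$ and $c^B$. Use the equivalent norm $\max(|w_1|,|w_2|)$.

Given a small $\epsilon>0$, choose an integer $m\ge2^{1/\epsilon}$ so large that every $A\in m^{-B}G_0$ multiplies lengths in $W_1$ by factors between $m^{-\beta-\epsilon}$ and $m^{-\beta+\epsilon}$, and lengths in $W_2$ by at most $\frac14m^{-\beta-\epsilon}$. The cluster points of $\delta_n^{-1}\delta_{mn}$ lie in $m^{-B}G_0$. For large $n$ this matrix therefore has norm at most $2m^{-\beta+\epsilon}$ on $W$. It also maps the cone $|w_2|\le|w_1|$ into itself, multiplying lengths there by at least $\frac12m^{-\beta-\epsilon}$.

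Multiply these matrices along $n=m^j$. Along that sequence, all cluster values of $\log\|\delta_n\|_W/\log n$ lie within $2\epsilon$ of $-\beta$. The first paragraph extends this to all $n$. Since $\epsilon$ and $p$ are arbitrary, the result follows. ∎

For triangular arrays Le Cam needed only that $\Gamma$ be infinitely divisible. For a fixed family the answer is as follows.

**Corollary 1.** *A distribution on the positive definite matrices is that of $\Gamma$ for an i.i.d. family that is LAMN at some point if and only if there is a matrix $B$ such that, for every integer $m\ge1$, the sum of $m$ independent copies of $\Gamma$ is distributed as $m^{B'}\Gamma m^B$. The family can then be chosen to have this limit at every point.*

**Proof.** By (2), the condition is (4) for integer $c$. This implies (4) for rational $c$ and, by continuity, for all $c$. Necessity is therefore Theorem 1. For sufficiency take $p_\theta=Q_\theta$, the mixed normal experiment itself, and $\delta_n=n^{-B}$. The local experiments are quadratic, with transform $\Phi(\theta+n^{-B}\alpha)^n=\Phi(\alpha)$. ∎

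## 5. The restrictions at almost every point

Call a quadratic experiment *homogeneous* if its group $G$ of affine symmetries is transitive on $\mathbb R^k$. We now assume:

(Q3) Conditions (Q1) and (Q2) hold at each point of a Borel set $\Theta_0$, and each $\delta_n(\theta)$ is a Borel function on $\Theta_0$.

Write $\Phi^\theta$ for the transform of the limit at $\theta$, and $\lambda$ for Lebesgue measure.

**Theorem 2.** *Under (Q3), the limit experiment is homogeneous at almost every $\theta\in\Theta_0$.*

**Proof.** Fix an integer $R$. It suffices to show that, for almost every $\theta$, the orbit of $0$ contains $\{|t|<R\}$. There are three steps.

*First step: uniformity.* For rational $\epsilon,\eta\in(0,1)$ and an integer $n_0$, consider the set of $\theta\in\Theta_0$ with the following property. For all $n\ge n_0$ and all $x$ in the ellipsoid
$$E_n(\theta)=\{\theta+\delta_n(\theta)s:|s|\le R\},$$
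the points $x+\delta_n(\theta)u$ with $|u|\le1$ lie in $\Theta$, and $K_n^2(x,x+\delta_n(\theta)u)$ exceeds $\epsilon$ when $|u|=1$ and is at most $\epsilon$ when $|u|\le\eta$.

By (3), these countably many sets cover $\Theta_0$. They are Lebesgue measurable, since their complements are projections of Borel sets. By the theorems of Egorov and Lusin, each of them is, up to a null set, a countable union of compact sets $C$ such that:

- $\delta_n\to0$ uniformly on $C$;
- for every $\alpha$ with rational atoms and masses, $\Phi_n(\theta+\delta_n(\theta)\alpha)\to\Phi^\theta(\alpha)$ uniformly on $C$, and the limit is continuous on $C$.

Fix such a $C$.

*Second step: a density theorem.* Let $n\ge n_0$ and $\theta,\tau\in C$. If $E_n(\theta)$ and $E_n(\tau)$ have a common point, whether or not it lies in $C$, Lemma 2 applied at that point gives
$$\|\delta_n(\theta)^{-1}\delta_n(\tau)\|\le1/\eta,\qquad\|\delta_n(\tau)^{-1}\delta_n(\theta)\|\le1/\eta.\tag{5}$$
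Fix $x$, and suppose that $x\in E_n(\theta)$ for some $\theta\in C$. By (5), every $\tau\in C$ with $x\in E_n(\tau)$ lies in $\{x+\delta_n(\theta)s:|s|\le R/\eta\}$ and satisfies $\lambda E_n(\tau)\ge\eta^k\lambda E_n(\theta)$. Consequently, for every $x$,
$$\int_C\frac{1\{x\in E_n(\tau)\}}{\lambda E_n(\tau)}\,d\tau\le\eta^{-2k}.$$
Let $C_n$ be the closed neighborhood of $C$ of radius $R\sup_C\|\delta_n\|$. Integration over $x\in C_n\setminus C$ gives
$$\int_C\frac{\lambda(E_n(\tau)\setminus C)}{\lambda E_n(\tau)}\,d\tau\le\eta^{-2k}\lambda(C_n\setminus C)\to0 .$$
Along a subsequence, the integrand tends to zero almost everywhere on $C$.

*Third step: moving the base point.* Let $\theta$ be a point where it does, and let $|t|<R$. Along the subsequence there are $t_n\to t$ with $\theta_n=\theta+\delta_n(\theta)t_n\in C$. By (5) we may assume that $M_n=\delta_n(\theta)^{-1}\delta_n(\theta_n)$ converges to an invertible $M$. For rational $\alpha$,
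$$\Phi_n\big(\theta_n+\delta_n(\theta_n)\alpha\big)=\Phi_n\big(\theta+\delta_n(\theta)(t_n+M_n\alpha)\big).$$
The left side tends to $\Phi^\theta(\alpha)$ by the choice of $C$. The right side tends to $\Phi^\theta(t+M\alpha)$ by (F4). By continuity, $u\mapsto t+Mu$ is a symmetry. ∎

Independence was not used in this proof. If $\delta_n$ does not depend on $\theta$, then $M=I$, and (F3) gives Davies' conclusion. In general we must find out what $M$ can be, and this is where stability enters.

Let $\mathbb R^k=\bigoplus V_b$ be any decomposition with weights $b\ge1/2$, and put $V_b=0$ for weights that do not occur. A bilinear product $(u,v)\mapsto L(u)v$ is *admissible* if:

(L1) $L(V_a)V_b\subset V_{a+b}$ for all $a,b$.

(L2) $L(u)L(v)-L(v)L(u)=L\big(L(u)v-L(v)u\big)$.

(L3) $L(u)v=0$ whenever $u$ or $v$ belongs to $V_{1/2}$.

Write $(X,u)$ for the affine vector field $t\mapsto Xt+u$, regarded as a matrix of order $k+1$ with last row zero. The commutator is $[(X,u),(Y,v)]=([X,Y],Xv-Yu)$. Thus (L2) says that the fields $(L(u),u)$ form a Lie algebra.

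**Lemma 3.** *If $L$ is admissible, the affine maps $\exp(L(u),u)$ form a nilpotent group. For each $x$, exactly one of them sends $0$ to $x$. Write it*
$$y\mapsto x*y=x+M(x)y .$$
*Then $*$ is a group law on $\mathbb R^k$, $M$ is a polynomial, $\det M=1$, and $M(x*y)=M(x)M(y)$. The dilations $D_c$, equal to $c^b$ on $V_b$, are automorphisms. The block of $M(x)$ from $V_a$ to $V_b$ involves only components of $x$ of weight at most $b-a$. Left and right translations and the inversion $x\mapsto\bar x$ preserve $\lambda$.*

**Proof.** By (L1), the Lie algebra consists of strictly triangular matrices in a suitable basis. Its exponential is therefore a nilpotent group of unipotent matrices. The $V_b$ component of
$$\exp(L(u),u)\,0=u+\tfrac12L(u)u+\cdots$$
is $u_b$ plus a polynomial in components of smaller weight. So this is a polynomial bijection with a polynomial inverse, which gives the group law and the first properties of $M$.

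By (L1), $D_c$ normalizes the Lie algebra. Hence it is an automorphism and $M(D_cx)=D_cM(x)D_c^{-1}$, which gives the assertion on blocks. It follows that $(x*y)_b-x_b-y_b$ and $\bar x_b+x_b$ involve only components of weight less than $b$. The Jacobians in question are therefore $\pm1$. ∎

**Theorem 3.** *Let a quadratic experiment be stable and homogeneous. There is exactly one admissible product $L$ on $\bigoplus V_b$ whose maps $y\mapsto x*y$ are symmetries. Put*
$$T=\Gamma^{-1}S,\qquad J=M(T)'\,\Gamma\,M(T).$$
*The distribution of $J$ under $Q_t$ does not depend on $t$. Under $Q_t$ and given $J$,*
$$\bar T*t=M(T)^{-1}(t-T)\quad\text{is }N(0,J^{-1}).\tag{6}$$
*The experiment is mixed normal if and only if $L=0$.*

**Proof.** The group $G$ is closed in the affine group. Let $\mathfrak g$ be its Lie algebra. By (4), $\mathfrak g$ is invariant under the maps $(X,u)\mapsto(c^BXc^{-B},c^Bu)$. Decompose it as $\bigoplus_w\mathfrak g_w$ according to the real parts $w$ of the eigenvalues of their generator. An element $(X,u)$ of $\mathfrak g_w$ has $u\in V_w$ and $XV_b\subset V_{b+w}$ for all $b$.

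Since $G$ is transitive and has countably many components, the map $(X,u)\mapsto u$ sends $\mathfrak g$ onto $\mathbb R^k$. Its kernel is the Lie algebra of $G_0$, which lies in $\mathfrak g_0$ by Lemma 1(c). The map vanishes on $\mathfrak g_w$ for $w\le0$. It is therefore a bijection from the subalgebra $\mathfrak n=\bigoplus_{w>0}\mathfrak g_w$ onto $\mathbb R^k$. Writing $\mathfrak n=\{(L(u),u)\}$, we obtain (L1) and (L2).

Any admissible product whose maps are symmetries gives a $k$-dimensional subspace of $\mathfrak n$. This proves uniqueness. Together with (F3), it shows that the experiment is mixed normal if and only if $L=0$.

Next we prove (L3). The $Q_t$ have the same null sets. By (1) and Lemma 1(b), the linear part of a symmetry therefore preserves $V_{1/2}$. So does each $L(u)$. Since $L(u)$ raises weights, it annihilates $V_{1/2}$.

Now let $v\in V_{1/2}$. Then $L(v)v=0$, and $\exp s(L(v),v)$ is the map $y\mapsto sv+e^{sL(v)}y$. By (1) and Lemma 1(b), $e^{sL(v)'}\Gamma e^{sL(v)}$ has the same distribution as $\Gamma$ under $Q_0$. By (F5), the polynomial $s\mapsto e^{sL(v)}$ is bounded. Hence $L(v)=0$.

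It remains to prove (6). Relation (1) and the multiplicativity of $M$ give
$$\mathcal L(T,J\mid Q_s)=\mathcal L(s*T,J\mid Q_0).\tag{7}$$
So the distribution of $(\bar T*t,J)$ under $Q_t$ is free of $t$, and we may take $t=0$.

What follows is the classical Haar measure argument for invariant models (Fraser, 1961). Let $\varphi_J$ be the density of $N(0,J^{-1})$. Since $\det J=\det\Gamma$, the normalized likelihood is
$$\pi(s)=\frac{\ell_s}{\int\ell_r\,dr}=\varphi_J(\bar T*s).$$
Use $\int\pi=1$, then $\pi(s)=\ell_s\pi(0)$, then (7). For measurable $f\ge0$ this gives
$$
\begin{aligned}
E_0f(\bar T,J)&=\int E_s\big[\varphi_J(\bar T)f(\bar T,J)\big]\,ds\\
&=E_0\int\varphi_J(\bar T*\bar s)\,f(\bar T*\bar s,J)\,ds
=E_0\int\varphi_J(e)f(e,J)\,de .
\end{aligned}
$$
The last equality follows from Lemma 3. This proves (6). ∎

**Corollary 2.** *For an i.i.d. family satisfying (Q3), the limit at almost every $\theta\in\Theta_0$ is stable, homogeneous, and of the form (6). At these points $S_n'\Gamma_n^{-1}S_n$ converges in distribution to $\chi^2_k$. Conversely, every stable homogeneous quadratic experiment is the limit, at every point, of an i.i.d. family satisfying (Q3) on $\mathbb R^k$.*

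**Proof.** The first assertions follow from Theorems 1 to 3 and the identity $S'\Gamma^{-1}S=\bar T'J\bar T$. For the converse, take $p_\theta=Q_\theta$ and $\delta_n(\theta)=M(\theta)n^{-B}$. The local experiments are quadratic, with transform $\Phi(\theta*n^{-B}\alpha)^n=\Phi(\alpha)$. ∎

## 6. The case of resonant rates

We have not yet shown that a nonzero product can occur. In fact (L1) to (L3) are the only restrictions.

**Theorem 4.** *Let $L$ be an admissible product on $\mathbb R^k=\bigoplus V_b$. There is an i.i.d. family indexed by $\mathbb R^k$, with positive real analytic densities, such that:*

*a) Condition (Q3) holds on all of $\mathbb R^k$. The limit is the same at every point. It is stable and homogeneous, with the given spaces $V_b$ and product $L$.*

*b) For the Lebesgue prior, the posterior distributions are Gaussian for every $n$. For a prior with a bounded density, continuous and positive at $\theta$, the total variation distance from the posterior to these Gaussian distributions tends to zero in $P_{\theta,n}$ probability.*

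**Proof.** By (L1) and (L3), the space $V_{1/2}$ splits off as an additive direct factor of the group. On that factor use an independent normal observation with unknown mean and identity covariance. We may thus assume that all weights exceed $1/2$. Choose coordinates in which $D_c=c^B$ with $B$ diagonal, and let $\varphi$ be the standard normal density.

An observation is a pair $(U,X)$. The variable $U$ is uniform on $(0,1)$. Given $U=u$, the density of $X$ is
$$\det(u^{-B})\,\varphi\big(u^{-B}(\bar x*\theta)\big).\tag{8}$$
This integrates to one, because $x\mapsto\bar x*\theta$ preserves $\lambda$. Under $\theta$, the vector $Z=U^{-B}(\bar X*\theta)$ is standard normal and independent of $U$. Moreover, $\bar x*\theta$ is an invertible affine function of $\theta$. The posterior for the Lebesgue prior is therefore Gaussian.

Take $\delta_n(\theta)=M(\theta)n^{-B}$, so that $\theta+\delta_nt=\theta*n^{-B}t$. Since dilations are automorphisms,
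$$U^{-B}(\bar X*\theta*n^{-B}t)=Z+M(Z)(nU)^{-B}t .$$
Thus (Q1) holds without remainder, with
$$S_n=-\sum_{i\le n}(nU_i)^{-B}M(Z_i)'Z_i,\qquad
\Gamma_n=\sum_{i\le n}(nU_i)^{-B}M(Z_i)'M(Z_i)(nU_i)^{-B}.$$
By Lemma 3, row $l$ of $M(z)$ does not involve $z_l$. Hence $E\,M(Z)'Z=0$.

Following LePage, Woodroofe and Zinn (1981), represent the ordered $U_i$ as $\tau_i/\tau_{n+1}$, where the $\tau_i$ are the points of a unit Poisson process independent of the $Z_i$. Almost surely $\tau_i/i\to1$. Since all weights exceed $1/2$, we have $\sum\|\tau_i^{-B}\|^2<\infty$. Conditioning on the $\tau_i$ shows that the series
$$S=-\sum_{i\ge1}\tau_i^{-B}M(Z_i)'Z_i,\qquad
\Gamma=\sum_{i\ge1}\tau_i^{-B}M(Z_i)'M(Z_i)\tau_i^{-B}$$
converge almost surely. As $(\tau_{n+1}/n)^B\to I$, the pair $(S_n,\Gamma_n)$ converges in distribution to $(S,\Gamma)$. The first term of $\Gamma$ is already positive definite.

Given the $\tau_i$, the variable $\ell_t$ is the infinite product of the independent factors $\varphi(Z_i*\tau_i^{-B}t)/\varphi(Z_i)$. Each has expectation one. By the theorem of Kakutani (1948), such a product either vanishes almost surely or has expectation one. Here it is positive, so $E\ell_t=1$. This proves (Q2).

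The distribution of $(S_n,\Gamma_n)$ is free of $\theta$, and hence so is $\Phi_n(\theta*n^{-B}\alpha)$. Comparing $\theta=n^{-B}x$ with $\theta=0$ and letting $n\to\infty$ gives $\Phi(x*\alpha)=\Phi(\alpha)$. Also $\delta_{\lfloor cn\rfloor}^{-1}\delta_n\to c^B$, so (4) holds with this $B$, as in the proof of Theorem 1. By the uniqueness in Theorem 3, the product of the limit is $L$.

Finally, let $f$ be a prior density as in (b). The posterior of $t$ is $N(\Gamma_n^{-1}S_n,\Gamma_n^{-1})$ reweighted by $f(\theta+\delta_nt)$. The parameters of this Gaussian are bounded in probability. The weights are bounded and tend to $f(\theta)>0$ uniformly on bounded sets. This proves (b). ∎

Example 2 corresponds to $B=\operatorname{diag}(1,2)$ and $L(u)v=-u_1v_1e_2$. Its variables are $X=X_1$ and $Y=X_2+X_1^2$, and the sign of $Z$ is reversed.

Call a list $1/2\le b_1\le\dots\le b_k$ *resonant* if $b_i+b_j=b_l$ for some indices with $b_i>1/2$ and $b_j>1/2$. The case $i=j$ is allowed.

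**Theorem 5.** *a) An i.i.d. family satisfying (Q3) is LAMN at almost every point of $\Theta_0$ at which its exponents are not resonant.*

*b) For every resonant list there is a family as in Theorem 4 that has these exponents at every point and is LAMN at no point, whatever the norming.*

*c) Every simply connected Lie group whose Lie algebra has a grading by positive weights is the group $(\mathbb R^k,*)$ of a family as in Theorem 4.*

**Proof.** Without a resonance, (L1) and (L3) force $L=0$. Thus (a) follows from Corollary 2 and Theorem 3.

For (b), give the basis vector $e_m$ the weight $b_m$, and put $L(u)v=u_iv_je_l$. Since $l$ differs from $i$ and $j$, both sides of (L2) vanish. So $L$ is admissible and nonzero. Apply Theorems 3 and 4. By Theorem 1, no other norming gives a mixed normal limit.

For (c), rescale the weights so that all exceed $1/2$, and let $B$ be the derivation equal to $b$ on $V_b$. Following Scheuneman (1974), put $L(u)=B^{-1}(\operatorname{ad}u)B$. Then $[L(u),L(v)]=L([u,v])$ and $L(u)v-L(v)u=[u,v]$. Hence $L$ is admissible and its group has the prescribed Lie algebra. ∎

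In particular, Davies' conclusion holds under (Q3) when $k=1$, and also when no exponent exceeds one. For every $\epsilon>0$ it can fail everywhere in the plane, with the rates $n^{(1+\epsilon)/2}$ and $n^{1+\epsilon}$.

One may wonder whether the failure is only a poor choice of parameter, especially since the group in Example 2 is commutative. It is not. Recall that estimates $\hat\theta_n$ are *regular* at $\theta$ if the distribution of $\delta_n^{-1}(\hat\theta_n-\theta)-t$ under $P_{\theta+\delta_nt,n}$ converges to a probability measure that does not depend on $t$.

**Proposition 1.** *Suppose that the limit at $\theta$ is stable and homogeneous, with $L\ne0$.*

*a) There is no mixed normal experiment, of any finite dimension and with transform $\Psi$, such that $\Phi=\Psi\circ\psi$ for some map $\psi$.*

*b) There are no regular estimates at $\theta$.*

**Proof.** Suppose that $\psi$ exists, and let $(\tilde S,\tilde\Gamma)$ be the pair of the mixed normal experiment. By translation invariance we may take $\psi(0)=0$. The process
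$$\psi(t)'\tilde S-\tfrac12\psi(t)'\tilde\Gamma\psi(t)$$
then has the same finite dimensional distributions as $\log\ell_t$. Along a progression $t+jv$, $j\in\mathbb Z$, its third differences vanish almost surely.

Given $\tilde\Gamma$, the vector $\tilde S$ has a density. So the third differences of $\psi$ and of $\psi'\tilde\Gamma\psi$ vanish separately. The first fact gives $\psi(t+jv)=a_0+a_1j+a_2j^2$. The second gives $a_2'\tilde\Gamma a_2=0$, hence $a_2=0$. Therefore $\psi(t+v)+\psi(t-v)=2\psi(t)$, and $\psi$ is additive. Then $\Phi$ is translation invariant, which contradicts $L\ne0$.

For (b), suppose that regular estimates exist. Given $\epsilon>0$, choose $r$ so that their limit distribution gives mass more than $1-\epsilon$ to the open ball of radius $r$. If $|s-t|>2r$, they provide tests between $s$ and $t$ with both limiting errors at most $\epsilon$. Hence $\exp\{-K^2(s,t)\}\le2\sqrt\epsilon$. It follows that $K(s,t)\to\infty$ whenever $|s-t|\to\infty$.

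On the other hand, $K(x,x*w)=K(0,w)$ for all $x$. Choose $u$ and $w$ with $L(u)w\ne0$. Then $x*w-x=M(x)w$ takes the values $e^{sL(u)}w$, $s\in\mathbb R$, which are unbounded. This is a contradiction. ∎

We end with two comments. The first concerns the necessary and sufficient conditions in Theorem 2 of Le Cam (1986a). They are obtained for priors that are asymptotically invariant under shifts, his (B1), and for matrices $\Gamma_n$ that stay bounded in probability together with their inverses, his (B2). In the local coordinates of Example 2, the variable $\Gamma_{n,12}/\Gamma_{n,22}-t_1$ is tight, with a distribution free of $t$. Probability priors satisfying (B1) send $|t_1|$ to infinity, so (B2) fails for these $\Gamma_n$. The two restrictions can thus be incompatible at every point of an analytic i.i.d. family whose log likelihood is exactly quadratic.

The second concerns our own assumptions. The classification uses convergence in (Q2) along the full sequence. We make no claim about families for which $(S_n,\Gamma_n)$ is only tight. On the exceptional null set of Theorem 2, we assert only the conclusions of Theorem 1.

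## References

[1] Burde, D. (2006). Left-symmetric algebras, or pre-Lie algebras in geometry and physics. Cent. Eur. J. Math. Vol 4, pp 323–357.

[2] Davies, R. B. (1985). Asymptotic inference when the amount of information is random. Proc. Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer, Vol II, pp 841–864. Wadsworth.

[3] Davis, R. A. and Wu, W. (1997). M-estimation for linear regression with infinite variance. Probab. Math. Statist. Vol 17, pp 1–20.

[4] Fraser, D. A. S. (1961). The fiducial method and invariance. Biometrika Vol 48, pp 261–280.

[5] Jeganathan, P. (1995). Some aspects of asymptotic theory with applications to time series models. Econometric Theory Vol 11, pp 818–887.

[6] Kakutani, S. (1948). On equivalence of infinite product measures. Ann. of Math. Vol 49, pp 214–224.

[7] Lai, T. L. and Robbins, H. (1979). Adaptive design and stochastic approximation. Ann. Statist. Vol 7, pp 1196–1221.

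[8] Le Cam, L. (1986a). On the Bernstein-von Mises theorem. Technical Report No. 57, Department of Statistics, University of California, Berkeley.

[9] Le Cam, L. (1986b). Asymptotic methods in statistical decision theory. Springer Verlag.

[10] Le Cam, L. and Yang, G. L. (2000). Asymptotics in statistics: some basic concepts. Second edition. Springer Verlag.

[11] Le Donne, E. (2011). Metric spaces with unique tangents. Ann. Acad. Sci. Fenn. Math. Vol 36, pp 683–694.

[12] LePage, R., Woodroofe, M. and Zinn, J. (1981). Convergence to a stable distribution via order statistics. Ann. Probab. Vol 9, pp 624–632.

[13] Meerschaert, M. M. and Scheffler, H.-P. (2001). Limit distributions for sums of independent random vectors. Wiley.

[14] Preiss, D. (1987). Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities. Ann. of Math. Vol 125, pp 537–643.

[15] Sato, K. (1999). Lévy processes and infinitely divisible distributions. Cambridge University Press.

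[16] Scheuneman, J. (1974). Affine structures on three-step nilpotent Lie algebras. Proc. Amer. Math. Soc. Vol 46, pp 451–454.

[17] Sharpe, M. (1969). Operator-stable probability distributions on vector groups. Trans. Amer. Math. Soc. Vol 136, pp 51–65.

[18] Strasser, H. (1985). Scale invariance of statistical experiments. Probab. Math. Statist. Vol 5, pp 1–20.
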